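\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ER}{\exists\mathbb{R}}

\begin{document}
\title{\LARGE \bf Which Position Should the Transmitter Know? A Complexity Trichotomy for Certified Co-design over State-dependent Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu and Tamba certify the almost sure safety of a wireless control loop, whose channel is shadowed by a moving vehicle, by bounding the probability that the next packet is lost. This paper asks how the problem of minimizing average cost under that certificate depends on which vehicle positions the transmitter is told. We answer this for every fixed finite set of report delays, for finite unichain vehicle models with rational data and stationary policies that randomize independently.
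If the current and the previous position are both reported, the problem is a linear program, and no other set of delays gives a lower cost.
If the previous position is reported but the current one is not, as in the quadratic program of Hu and Tamba, the problem is exactly a second-order cone program of polynomial size, without any convexity hypothesis. It can then be solved to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. Solving it exactly, including finding the actions that an optimal policy uses, is polynomial-time equivalent to PosSLP, the problem of deciding the sign of an arithmetic circuit.
If the previous position is not reported, deciding whether a given cost can be met is complete for the existential theory of the reals. Two power levels suffice for this when the current position is reported; otherwise the number of levels is part of the input.
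\end{abstract}

\renewcommand{\abstractname}{Note to Practitioners}
\begin{abstract}
A radio that is shadowed by a forklift would naturally choose its power from the forklift's present location. Under the per-packet safety requirement studied here, this makes the joint design of routes and power levels intractable in the worst case. Storing the preceding location as well removes the difficulty and never raises the optimal cost. If location reports arrive one sampling period late, a conic solver still finds a globally optimal design. The results assume one vehicle, one link and a known model. They concern a sufficient condition for stability, which may be conservative.
\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
Large machines that move through a factory obstruct its radio links, so packet losses depend on where the machines are \cite{quevedo}. Hu and Tamba \cite{hutamba} model such a vehicle as a Markov decision process (MDP) and design its motion jointly with the transmission power of a networked control system. Their certificate of almost sure safety requires that, from every location, the next packet be lost with small enough probability. Minimizing the average cost under this certificate is a quadratically constrained program.

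Two timings occur in \cite{hutamba}. In its linear program, which uses a different and averaged constraint, the power of a packet depends on the location at which the packet is sent. In its almost sure certificate and its quadratic program, the power depends on the location one step earlier. This raises a simple question: under the same certificate, does it matter which positions the transmitter knows?

We show that this choice determines the complexity of co-design. Replacing the previous position by the current one turns a problem with a convex reformulation into one as hard as solving arbitrary systems of polynomial inequalities. Supplying both makes it linear.

\subsection{Relevant Work and Contributions}
The model originates in \cite{huwang}, where the safety constraints are non-convex. In \cite{hutamba} they take the form $x^TQx\ge0$, and the program is declared convex when $Q\preceq0$. That hypothesis fails whenever the constraint can be satisfied strictly, since then $x^TQx>0$ for some $x$. The later paper \cite{hutamba2} treats Markovian channels by polynomial optimization, and \cite{wang1,wang2} treat several mobile agents. To our knowledge, neither a general polynomial-time algorithm nor a hardness result was known for the program of \cite{hutamba}.

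Our proofs draw on several existing ideas. Occupation measures are standard for constrained MDPs \cite{altman}. The convex hull of one quadratic constraint over a polytope is second-order cone representable, possibly with exponential size \cite{dey,santana}. For robust MDPs, convex constraints that separate over states are tractable and coupled ones are hard \cite{wiesemann}. Parameters shared between states make reachability in Markov chains complete for $\ER$, the class of problems reducible to the existential theory of the reals \cite{junges}. Our exact algorithm combines Newton steps that solve linear programs, as in \cite{esy}, with rounding and elimination in the manner of \cite{tardos,ye}. The matching lower bound uses the addition and squaring circuits of \cite{tarasov}.

For finite unichain models, stationary independently randomized policies and the certificate of \cite{hutamba}, the contributions are as follows.
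\begin{itemize}
\item When the current and previous positions are reported, co-design is a linear program whose value is the least over all report patterns (Theorem \ref{thm:lp}).
\item When the previous position is reported and the current one is not, co-design is a second-order cone program (SOCP) of polynomial size and can be approximated in polynomial time (Theorem \ref{thm:socp}). This solves the quadratic program of \cite{hutamba} with no condition on $Q$. Its exact solution, as defined in Problem \ref{prob}, is equivalent to PosSLP (Theorem \ref{thm:posslp}).
\item For every fixed pattern that omits the previous position, deciding whether a cost can be met is $\ER$-complete (Theorem \ref{thm:er}). The reduction uses two power levels if the current position is reported, and a growing number otherwise.
\end{itemize}

Sections \ref{sec:model} and \ref{sec:problem} give the model and the problem, and Section \ref{sec:assume} the assumptions. Section \ref{sec:main} contains the results, Section \ref{sec:example} an example and Section \ref{sec:conclusion} the conclusion. The longer proofs are in the Appendix.

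\vspace{6pt}\noindent
{\bf Notations:} For a vector $h$, $|h|$ is the maximum norm and $\spn(h)=\max h-\min h$. A scalar added to a vector is added to every entry. The point mass at $a$ is $\delta_a$. The bit size of an instance is $L$, and $\poly(L)$ denotes a quantity bounded by a fixed polynomial in $L$.

\section{Heterogeneous System Framework}\label{sec:model}
\subsection{Vehicle, Channel and Plant}
The vehicle occupies a cell $s_k\in S=\{1,\dots,N\}$. An action $a$ from the finite set $A(s)$ costs $c_M(s,a)$ and moves it from $s$ to $s'$ with probability $P(s'|s,a)$. The transmitter selects a power $p_k$ from an ordered set $\Omega$ of $M$ levels, at cost $c_p(p_k)$. Costs may have either sign, since adding a constant does not affect optimal policies.

Given all cells and powers, packets are lost independently. Packet $k$ is lost ($\gamma_k=0$) with probability $\theta(s_k,p_k)$ and is received ($\gamma_k=1$) otherwise. Each function $\theta(s,\cdot)$ is nonincreasing. The undisturbed closed loop is $x_{k+1}=f_{\gamma_k}(x_k)$.

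\subsection{Position Reports}
\begin{definition}
A \emph{report pattern} is a finite set $I\subset\mathbb Z_{\ge0}$ of delays. An \emph{$I$-policy} draws
\[
a_k\sim u_{s_k},\qquad p_k\sim q\big(\cdot\mid(s_{k-j})_{j\in I}\big),
\]
with fresh independent randomness for each draw. The rules $u$ and $q$ do not depend on time. Cells with a negative time index are read as a blank symbol.
\end{definition}

Thus $0\in I$ means that the current cell is reported, and $1\in I$ that the previous one is.

\section{Stochastic Safety and Efficiency}\label{sec:problem}
\begin{definition}
A policy is \emph{certified} at level $\bar\eta$ if, for every initial cell and every $k\ge0$, almost surely
\begin{equation}\label{eq:cert}
\mathbb P\{\gamma_{k+1}=0\mid s_0,\dots,s_k\}\le\bar\eta .
\end{equation}
\end{definition}

For $I=\{1\}$, write $q_s=q(\cdot|s)$ and
\[
B_s(a,p)=\sum_{s'}P(s'|s,a)\theta(s',p)-\bar\eta .
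\]
Then \eqref{eq:cert} says that $u_s^TB_sq_s\le0$ for all $s$. This is the constraint of the quadratic program in \cite[Sec.~VI-B]{hutamba}.

\begin{remark}
The safety argument of \cite{hutamba} applies to every pattern. Suppose that Lyapunov functions $V_0,V_1$ satisfy $V_i\circ f_i\le\lambda_iV_i$ and $V_i\le\varrho V_j$ for all $i,j$, where $\lambda_0>\lambda_1$ and $\eta=\varrho(\lambda_1+(\lambda_0-\lambda_1)\bar\eta)<1$. Then $U_k=V_{\gamma_k}(x_{k+1})$ obeys $U_{k+1}\le\varrho\lambda_{\gamma_{k+1}}U_k$. Given $s_0,\dots,s_k$, the variable $\gamma_{k+1}$ is independent of $U_k$. Hence \eqref{eq:cert} gives $\mathbb EU_{k+1}\le\eta\,\mathbb EU_k$, and $U_k\to0$ almost surely.
\end{remark}

Efficiency is measured by
\[
J=\lim_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\big[c_M(s_k,a_k)+c_p(p_k)\big].
\]
Let $J_I^*$ be its minimum over certified $I$-policies.

\begin{problem}\label{prob}
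The pattern $I$ is fixed, and the rational data $P,\theta,c_M,c_p,\bar\eta$ are given in binary.
\begin{itemize}
\item \emph{Approximation:} given $\epsilon>0$, find a certified $I$-policy with rational probabilities and $J\le J_I^*+\epsilon$.
\item \emph{Threshold:} given a rational $\tau$, decide whether $J_I^*\le\tau$.
\item \emph{Exact co-design:} solve the threshold problem, and list the supports of all $u_s$ for some optimal policy.
\end{itemize}
\end{problem}

\section{Standing Assumptions}\label{sec:assume}
All instances are promised to satisfy two assumptions.

\begin{assumption}[Unichain]\label{as:uni}
Every deterministic stationary vehicle policy has a single recurrent class.
\end{assumption}
\begin{assumption}[Feasibility]\label{as:feas}
Every cell $s$ has an action $a$ with $B_s(a,\max\Omega)\le0$.
\end{assumption}

Assumption \ref{as:uni} is weaker than the ergodicity assumption of \cite{hutamba}. It extends to randomized rules $u$, because a set closed under $u$ is closed under any deterministic selection from its supports. So the stationary law $\pi$ is unique and continuous in $u$. Since $\theta$ is monotone, Assumption \ref{as:feas} holds exactly when a certified policy exists.

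The left side of \eqref{eq:cert} depends only on the last $\max(I\cup\{1\})$ cells. After multiplication by the transition probabilities along this window, \eqref{eq:cert} becomes a list of polynomially many non-strict polynomial inequalities in $(u,q)$. Also, $J$ is a polynomial in $(\pi,u,q)$. Hence $J_I^*$ is attained, and the threshold problem belongs to $\ER$.

PosSLP asks whether an integer, given by a circuit that builds it from $1$ with $+,-,\times$, is positive. It lies in the counting hierarchy \cite{allender}. We use four published facts.
\begin{itemize}
\item[(F1)] Polynomially many rational arithmetic operations and comparisons, on operands of any length, can be simulated in polynomial time with a PosSLP oracle \cite{allender}.
\item[(F2)] Suppose that a convex body has known inner and outer balls and a polynomial-time separation procedure. Then one can find a point within $\epsilon$ of the body, whose linear objective is at least the maximum minus $\epsilon$, in time polynomial in the data size and $\log(1/\epsilon)$ \cite{gls}.
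\item[(F3)] Suppose that a nonzero real number is the only solution of an existential formula over the reals of length $\poly(L)$. Then its modulus is at least $2^{-2^{\poly(L)}}$. Indeed, quantifier elimination makes it a root of an integer polynomial of degree and coefficient bit size $2^{\poly(L)}$ \cite{bpr}.
\item[(F4)] Solvability in $[1/2,2]^n$ of a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ is $\ER$-complete \cite{aam}. Summing squares and rescaling shows that deciding $\min_{[0,1]^n}F\le0$ is $\ER$-hard for rational polynomials $F$ of degree at most four.
\end{itemize}

\section{Co-design of Safety and Efficiency: Three Regimes}\label{sec:main}
\subsection{Current and previous cell: A linear programming approach}
Consider the following program in nonnegative variables $X(s,a)$ and $Y(s,s',p)$:
\begin{equation}\label{eq:lp}
\begin{aligned}
\min\ &\textstyle\sum X(s,a)c_M(s,a)+\sum Y(s,s',p)c_p(p)\\
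\text{s.t. }&\textstyle\sum_pY(s,s',p)=\sum_aX(s,a)P(s'|s,a)\quad\forall s,s',\\
&\textstyle\sum_{s,p}Y(s,s',p)=\sum_aX(s',a)\quad\forall s',\\
&\textstyle\sum_{s',p}(\theta(s',p)-\bar\eta)Y(s,s',p)\le0\quad\forall s,\\
&\textstyle\sum X(s,a)=1.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:lp}
Under Assumptions \ref{as:uni} and \ref{as:feas}, the value of \eqref{eq:lp} is at most $J_I^*$ for every $I$. If $\{0,1\}\subseteq I$, equality holds and exact co-design takes polynomial time.
\end{theorem}
\begin{IEEEproof}
For a certified policy, the long-run frequencies of $(s_k,a_k)$ and $(s_k,s_{k+1},p_{k+1})$ satisfy \eqref{eq:lp} and have objective value $J$.

Conversely, take a feasible point and set $u_s(a)\propto X(s,a)$ and $q(p|s,s')\propto Y(s,s',p)$. Where a normalizing sum vanishes, use the action from Assumption \ref{as:feas} or the top power, respectively. This policy is certified. The vector $\sum_aX(\cdot,a)$ is stationary for it and so equals $\pi$. Its cost is therefore the objective value.
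\end{IEEEproof}

\subsection{Previous but not current cell: A conic programming approach}
A \emph{decision} $d$ in cell $s$ consists of a distribution $u$ on $A(s)$ and a cost $c_d$. Its transition row is $P_d=\sum_au(a)P(\cdot|s,a)$. A \emph{menu} assigns a nonempty compact set of decisions to each cell. Its Bellman operator is
\[
Th(s)=\min_d\,(c_d+P_dh).
\]
For $(g,h)\in\mathbb R\times\mathbb R^S$, the \emph{residual} is $|Th-h-g|$, and the \emph{reduced cost} of a decision $d$ in $s$ is $c_d+P_dh-h(s)-g$. A pair with residual zero \emph{solves} the menu.

Let $\delta$ be the least positive entry of $P$ divided by $\max_s|A(s)|$, and put $H=2N\delta^{-N}$. Note that $\log H=\poly(L)$.

\begin{lemma}\label{lem:bell}
Under Assumption \ref{as:uni}, every menu has a solution. If the residuals of $(g,h)$ and $(g',h')$ in one menu sum to at most $\epsilon$, then
\[
|g-g'|\le\epsilon,\qquad\spn(h-h')\le2H\epsilon .
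\]
In that case the two reduced costs of any decision, whether or not it is in the menu, differ by at most $3H\epsilon$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app}.\end{IEEEproof}

The \emph{certified menu} offers in cell $s$ all pairs of distributions $(u,q)$ with $u^TB_sq\le0$, at cost $\sum_au(a)c_M(s,a)+\sum_pq(p)c_p(p)$. This set need not be convex, but only a few curves in it matter.

An \emph{arc} $e$ is a family of decisions with distribution and cost
\[
u_e^0+zu_e^1,\qquad c_e(z)=\alpha_e+\beta_ez+\kappa_e/z,\qquad z\in[\underline z_e,\bar z_e].
\]
Here all coefficients are rational, $\kappa_e>0$, $\underline z_e>0$, and the entries of $u_e^1$ sum to zero. We write its transition row as $P_e^0+zP_e^1$. A single rational decision is an arc with $\underline z_e=\bar z_e=\kappa_e=1$ and $u_e^1=0$.

\begin{lemma}\label{lem:arcs}
For each cell $s$, one can compute in polynomial time a set $E_s$ of $O(|A(s)|^2M^2)$ arcs within the certified menu, such that these arcs have the same Bellman operator as the whole menu. Each arc uses at most two actions and two powers, and its power distribution is rational when $z$ is.
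\end{lemma}
\begin{IEEEproof}
Fix $h$. The quantity minimized in $Th(s)$ is linear in $(u,q)$. Take a minimizer. With $q$ fixed, $u$ ranges over a simplex cut by one half-space, whose vertices have at most two nonzero entries. So we may assume $u=(1-t)\delta_a+t\delta_{a'}$. Put
\[
b_p(t)=(1-t)B_s(a,p)+tB_s(a',p).
\]
With $u$ fixed, we may likewise take $q$ to be a vertex. There are two kinds.

The first is $q=\delta_p$ with $b_p(t)\le0$. The objective is then affine in $t$, so it suffices to keep the endpoints of the interval $\{t\in[0,1]:b_p(t)\le0\}$.

The second is $q=(1-r)\delta_p+r\delta_{p'}$, where $b_p(t)>0>b_{p'}(t)$ and
\[
r=b_p(t)/m(t),\qquad m=b_p-b_{p'} .
\]
Let $t$ vary over $\mathcal T=\{t\in[0,1]:b_p(t)\ge0\ge b_{p'}(t)\}$. The resulting pairs satisfy $u^TB_sq=0$. If $m$ is constant, then $r$ is affine. If $m$ has a zero in $\mathcal T$, then $b_p$ vanishes there too, so $r$ is constant and extends to that point. In both cases the endpoints of $\mathcal T$ suffice.

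Otherwise $z=m(t)>0$ is an affine change of parameter, and $r$ is an affine function of $1/z$. The cost thus has the form $\alpha+\beta z+\kappa/z$, and the transition row is affine in $z$. If $\kappa\le0$, the objective is concave and the endpoints suffice. If $\kappa>0$, keep the whole arc.

The points and arcs kept depend only on $(a,a',p,p')$, and not on $h$.
\end{IEEEproof}

With three nonnegative variables for each arc, form the SOCP
\begin{equation}\label{eq:socp}
\begin{aligned}
\min\ &\textstyle\sum_e(\alpha_eX_e+\beta_eZ_e+\kappa_eW_e)\\
\text{s.t. }&X_e^2\le Z_eW_e,\quad\underline z_eX_e\le Z_e\le\bar z_eX_e\quad\forall e,\\
&\textstyle\sum_{e\in E_s}X_e=\sum_e\big(X_eP_e^0(s)+Z_eP_e^1(s)\big)\quad\forall s,\\
&\textstyle\sum_eX_e=1.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:socp}
Let $1\in I$ and $0\notin I$, and let Assumptions \ref{as:uni} and \ref{as:feas} hold.
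\begin{itemize}
\item[(a)] The value of \eqref{eq:socp} is $J_I^*$. Given a minimizer, choose in each cell any arc with $X_e>0$ and use its point $z_e=Z_e/X_e$. In cells without such an arc, use any certified decision. The result is an optimal policy, and it uses only the report of delay one.
\item[(b)] The approximation problem is solvable in time polynomial in $L$ and $\log(1/\epsilon)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $(g^*,h^*)$ solve the certified menu, and let $r^*\ge0$ denote its reduced costs. Consider a certified $I$-policy. Given $s_0,\dots,s_k$, the variables $a_k$ and $p_{k+1}$ are independent, and their laws form a decision $d_k$ of that menu. The terms in $h^*$ telescope, so
\begin{equation}\label{eq:gap}
J=g^*+\lim_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\,r^*(d_k).
\end{equation}
By Lemma \ref{lem:arcs}, every cell has a point on an arc with $r^*=0$. Hence $J_I^*=g^*$. Weighting these points by their stationary law, with $Z_e=z_eX_e$ and $W_e=X_e/z_e$, gives a feasible point of \eqref{eq:socp} of value $g^*$.

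Now take any feasible point. If $X_e=0$ then $Z_e=0$, and if $X_e>0$ then $W_e\ge X_e/z_e$. By the balance equations, the objective is at least
\[
\sum_{X_e>0}X_ec_e(z_e)=g^*+\sum_{X_e>0}X_e\,r_e^*(z_e)\ge g^* .
\]
At a minimizer, therefore, every arc with $X_e>0$ has $r^*_e(z_e)=0$. The balance equations also show that the cells of positive mass form a set closed under these decisions. This set contains the unique recurrent class of the selected policy, so \eqref{eq:gap} gives $J=g^*$. This proves (a). Part (b) is proved in Appendix \ref{app}.
\end{IEEEproof}

\begin{remark}
The bound $J\ge g^*$ uses only that each $d_k$ lies in the certified menu. It therefore holds, with a lower limit in the definition of $J$, when that decision is selected from the whole history. In this sense the restriction to stationary policies in \cite[Sec.~VI-B]{hutamba} loses nothing.
\end{remark}

An accurate solution need not reveal which actions are optimal, because reduced costs can be doubly exponentially small. The next result determines how hard that question is.

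\begin{theorem}\label{thm:posslp}
Let $1\in I$ and $0\notin I$. Under Assumptions \ref{as:uni} and \ref{as:feas}, exact co-design and PosSLP are equivalent under polynomial-time Turing reductions. The threshold problem alone is at least as hard as deciding $\sum_i\sqrt{n_i}\le n_0$ for positive integers. Both lower bounds hold with two power levels and at most two actions per cell.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app}.\end{IEEEproof}

\subsection{No report of the previous cell: Intractability}
If $1\notin I$, one power rule may have to satisfy the constraints of many cells at once. It then acts as a parameter shared between those cells.

\begin{theorem}\label{thm:er}
Fix any pattern $I$ with $1\notin I$. Under Assumptions \ref{as:uni} and \ref{as:feas}, the threshold problem is $\ER$-complete. Unless $\mathrm P=\mathrm{NP}$, the approximation problem cannot be solved in time polynomial in $L$ and $1/\epsilon$, even for costs in $[0,1]$.

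Both statements hold with at most two actions per cell, $\bar\eta=1/2$ and $1/4\le\theta\le3/4$. If $0\in I$, two power levels suffice. If $0\notin I$, the number of levels is part of the input.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app}.\end{IEEEproof}

\begin{remark}
For $I=\emptyset$, the approximation bound needs a growing number of levels. Suppose that $M$ is fixed and costs lie in $[0,1]$. Rounding the tail probabilities of $q$ upward to a grid of mesh at most $\epsilon/M$ preserves \eqref{eq:cert} and adds at most $\epsilon$ to the cost. For each of the polynomially many grid points, the vehicle's problem is a linear program.
\end{remark}

\section{Example}\label{sec:example}
A forklift drives from a hub into one of two aisles and returns in the next step. Entering aisle 1 costs $1$, high power costs $2$, and all other costs are zero. Let $\bar\eta=0.3$, with the following loss probabilities.
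\begin{center}
\begin{tabular}{c|ccc}
&hub&aisle 1&aisle 2\\\hline
low&0.1&0.5&0.5\\
high&0.1&0.1&0.3
\end{tabular}
\end{center}
Only the constraint for leaving the hub matters. It can be met strictly, so the hypothesis $Q\preceq0$ of \cite{hutamba} fails. Let $t$ be the probability of entering aisle 1.

For $I=\{1\}$, let $r$ be the probability of high power after the hub. The certificate is $(1+t)r\ge1$, so a round trip costs at best $t+2/(1+t)$. The optimum has $t=\sqrt2-1$ and $r=1/\sqrt2$, which gives
\[
J^*_{\{1\}}=\sqrt2-\tfrac12\approx0.914 .
\]
No linear program with rational data has this value.

For $I=\{0,1\}$, let $y_i$ be the probability of entering aisle $i$ and using high power there. The certificate is $2y_1+y_2\ge1$. Since $t\ge y_1$, a round trip costs $t+2y_1+2y_2\ge\frac32(2y_1+y_2)\ge\frac32$. Equality holds at $t=y_1=1/2$ and $y_2=0$. Thus $J^*_{\{0,1\}}=0.75$.

\section{Conclusion}\label{sec:conclusion}
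Under the one-step certificate of Hu and Tamba, the complexity of stationary co-design for a unichain vehicle is decided by the two latest position reports. With both, the problem is linear. With the previous one but not the current one, it is conic and its exact solution is equivalent to PosSLP. Without the previous one, its threshold version is $\ER$-complete. We have not determined whether the threshold problem alone is PosSLP-hard in the conic case. Nor have we determined its complexity for a fixed number of power levels when neither report is available.

\appendices
\section{Proofs}\label{app}

\begin{IEEEproof}[Proof of Lemma \ref{lem:bell}]
We first show that, for the transition matrices $\Pi,\Pi'$ of any two stationary vehicle rules,
\begin{equation}\label{eq:span}
\Pi'w-\epsilon\le w\le\Pi w+\epsilon\quad\Longrightarrow\quad\spn(w)\le H\epsilon .
\end{equation}
Let $\sigma$ and $\sigma'$ select a most likely action of the respective rule in each cell. The vector $v=\max w-w\ge0$ satisfies $\Pi v\le v+\epsilon$. So $v(s')\le(v(s)+\epsilon)/\delta$ along every possible transition of $\sigma$. Hence $v\le H\epsilon/2$ on the set $R$ reachable under $\sigma$ from a maximizer of $w$. Similarly, $w-\min w\le H\epsilon/2$ on the set $R'$ reachable under $\sigma'$ from a minimizer. If $R$ and $R'$ were disjoint, a policy equal to $\sigma$ on $R$ and to $\sigma'$ on $R'$ would have two recurrent classes. So they meet, and \eqref{eq:span} follows.

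For the stated estimates, put $w=h-h'$. Let $\Pi$ and $\Pi'$ come from minimizing decisions for $h'$ and $h$, respectively. Then $\Pi'w\le Th-Th'\le\Pi w$, so
\[
\Pi'w-\epsilon\le w+g-g'\le\Pi w+\epsilon .
\]
Evaluating at a maximizer and a minimizer of $w$ gives $|g-g'|\le\epsilon$. Now \eqref{eq:span} gives $\spn(w)\le2H\epsilon$. Reduced costs differ by at most $\spn(w)+|g-g'|\le3H\epsilon$.

For existence, let $\bar c\ge1$ bound the absolute costs. For $\nu\in(0,1)$, let $V_\nu$ be the fixed point of the monotone contraction $V\mapsto T(\nu V)$. Then $|V_\nu|\le\bar c/(1-\nu)$, and minimizing decisions give $|V_\nu-\Pi V_\nu|\le2\bar c$. By \eqref{eq:span}, $\spn(V_\nu)\le2H\bar c$. The pair
\begin{equation}\label{eq:disc}
g=(1-\nu)V_\nu(1),\qquad h=\nu\,(V_\nu-V_\nu(1))
\end{equation}
is therefore bounded uniformly in $\nu$ and has residual at most $2H\bar c(1-\nu)$. Any limit point as $\nu\uparrow1$ is a solution.
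\end{IEEEproof}

\begin{lemma}\label{lem:approx}
For a menu of finitely many arcs and $\zeta\in(0,1)$, a rational pair with residual at most $\zeta$ can be found in time polynomial in the data size and $\log(1/\zeta)$.
\end{lemma}
\begin{IEEEproof}
Take $1-\nu=\zeta/(4H\bar c)$. By \eqref{eq:disc}, it suffices to find $V_\nu$ to accuracy $\zeta/8$. This vector is the componentwise largest element of the convex set
\[
\{V:\ -(\bar c+4)/(1-\nu)\le V\le T(\nu V)\}.
\]
The set is bounded above by $\bar c/(1-\nu)$. It contains the unit ball around the constant vector $-(\bar c+2)/(1-\nu)$.

For $e\in E_s$, the constraint is $V(s)\le c_e(z)+\nu(P_e^0+zP_e^1)V$ for all $z\in[\underline z_e,\bar z_e]$. After multiplication by $z$, it is a quadratic inequality in $z$. If it fails for a rational $V$, it fails at an endpoint or at the vertex of the parabola. That rational point gives a separating hyperplane.

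Apply (F2) to the objective $\sum_sV(s)$. Since $V_\nu$ is the largest element of the set, an output of accuracy $\epsilon'$ is within $O(N\epsilon')$ of $V_\nu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:socp}(b)]
Apply Lemma \ref{lem:approx} to the arcs of Lemma \ref{lem:arcs}, obtaining $(g,h)$. The minimizer of $c_e(z)+(P_e^0+zP_e^1)h$ on arc $e$ is
\begin{equation}\label{eq:z}
z_e(h)=\sqrt{\kappa_e/b},
\end{equation}
where $b$ is $\beta_e+P_e^1h$ clipped to $[\kappa_e/\bar z_e^2,\kappa_e/\underline z_e^2]$. Using bisection, choose in each cell a rational point on an arc whose value is within $\zeta$ of $Th(s)$. These decisions are exactly certified. Their reduced costs are at most $2\zeta$ at $(g,h)$, hence at most $5H\zeta$ at $(g^*,h^*)$. Take $\zeta=\min(\epsilon,1)/(5H)$ and use \eqref{eq:gap}.
\end{IEEEproof}

In the next lemma the decisions may contain rational numbers of exponential length. Operations are counted as in (F1).

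\begin{lemma}\label{lem:finite}
A menu of $n$ rational decisions can be solved exactly with a number of operations polynomial in $n$ and the bit size of $P$.
\end{lemma}
\begin{IEEEproof}
Let $r^\circ\ge0$ be the reduced costs at a solution. For a selection $\sigma$ of one decision per cell, put $\mu(\sigma)=\max_sr^\circ(\sigma(s))$. This quantity takes at most $n$ values. We describe a round that either finds a solution or strictly decreases $\mu$.

By Gaussian elimination, find the solution $(g_\sigma,h_\sigma)$ of the menu consisting of $\sigma$ alone, with $h_\sigma(1)=0$. Compute the reduced costs $r$ of all decisions at this pair, and put $\Delta=-\min r\ge0$. If $\Delta=0$, the pair solves the full menu. Otherwise, note that a solution of the full menu has residual $\mu(\sigma)$ in the menu $\sigma$. Lemma \ref{lem:bell} gives $|r-r^\circ|\le3H\mu(\sigma)$, so
\begin{equation}\label{eq:delta}
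\Delta\le3H\mu(\sigma).
\end{equation}

Replace the costs by $r/\Delta$. The new menu has a solution $(\hat g,\hat h)$ with reduced costs $r^\circ/\Delta$. The pair $(0,0)$ has residual $1$ in it, so $|\hat g|\le1$ and $\spn(\hat h)\le2H$. Decisions whose new cost exceeds $3H$ thus have positive reduced cost. Discard them; $(\hat g,\hat h)$ remains a solution.

The remaining costs lie in $[-1,3H]$. Put $\zeta=1/(50H^3)$. By bisection, round these costs to accuracy $\zeta$, and round the action distributions to distributions within $\zeta$ in $\ell_1$. The rounded menu has polynomial bit size. Rounding changes each reduced cost at $(\hat g,\hat h)$ by at most $3H\zeta$, so this pair has residual at most $3H\zeta$ in the rounded menu.

Use Lemma \ref{lem:approx} to find a pair with residual at most $\zeta$ in the rounded menu, and let $\sigma'$ select minimizing decisions for it. The two residuals sum to at most $4H\zeta$. Applying Lemma \ref{lem:bell} and undoing the rounding gives
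\[
\mu(\sigma')/\Delta\le\zeta+12H^2\zeta+3H\zeta\le16H^2\zeta<1/(3H).
\]
By \eqref{eq:delta}, $\mu(\sigma')<\mu(\sigma)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:posslp}]
\emph{Step 1: Quadratic convergence.} Suppose that $\spn(h-h^*)\le\epsilon$. By \eqref{eq:z}, each $z_e(\cdot)$ is Lipschitz for the span seminorm, with constant $2^{\poly(L)}$. Newton's iteration for the square root, started at $\bar z_e$, gives a rational $\hat z_e\in[\underline z_e,\bar z_e]$ within $\epsilon$ of $z_e(h)$. This takes $\poly(L)+O(\log\log(1/\epsilon))$ operations. Thus $|\hat z_e-z_e(h^*)|\le2^{\poly(L)}\epsilon$.

Form the finite menu with the points $\underline z_e,\hat z_e,\bar z_e$ of every arc. If $z_e(h^*)$ is an endpoint, this menu contains it. Otherwise the objective on arc $e$ has derivative zero at $z_e(h^*)$, and its second derivative is at most $2\kappa_e/\underline z_e^3$. In either case, replacing the arc by its three points raises its minimum at $h^*$ by at most $2^{\poly(L)}\epsilon^2$. So $(g^*,h^*)$ has residual at most $2^{\poly(L)}\epsilon^2$ in the finite menu.

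Solve that menu by Lemma \ref{lem:finite}. By Lemma \ref{lem:bell}, its solution $(g',h')$ satisfies
\[
|g'-g^*|\le K\epsilon^2,\qquad\spn(h'-h^*)\le K\epsilon^2,
\]
for a computable $K=2^{\poly(L)}$. Lemmas \ref{lem:approx} and \ref{lem:bell} supply a starting point with $\epsilon=1/(2K)$. After $j$ repetitions the error is at most $2^{-2^j}/K$, and the number of operations is polynomial in $L$ and $j$.

\emph{Step 2: Exact answers.} Normalize $h^*(1)=0$, which makes $(g^*,h^*)$ unique. The tuple consisting of $g^*$, $h^*$ and all $z_e(h^*)$ is then the only solution of a formula of polynomial length. The formula states the first-order optimality conditions on each arc, and that the least reduced cost in each cell is zero.

Hence (F3) applies to $g^*-\tau$, to the reduced costs at the points $z_e(h^*)$, and to the action probabilities at those points. Polynomially many repetitions of Step 1 determine whether each of these numbers is negative, zero or positive. This answers the threshold problem. It also identifies, in each cell, a decision of zero reduced cost and its support. By (F1), exact co-design reduces to PosSLP.

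\emph{Step 3: A normal form for circuits} (compare \cite{tarasov}). Given a circuit for an integer $X$, replace $X$ by $2X-1$, so that it is nonzero. We keep all values computed so far in registers $\xi_i$, up to a common positive factor, with $\xi_0$ representing $1$. To execute one instruction, replace every $\xi_i$ by $\xi_0\xi_i$, and append $\xi_i\xi_j$ or $\xi_0\xi_i\pm\xi_0\xi_j$, formed from the old registers.

Store each register as a difference of two nonnegative numbers. A new register is then a signed sum of at most eight products $ab$ of stored numbers. Use
\[
\frac{ab}{64}=\frac18\Big(\frac{a+b}4\Big)^2-\frac18\Big(\frac a4\Big)^2-\frac18\Big(\frac b4\Big)^2,
\]
and collect the positive and the negative terms separately, each with weight $1/48$. This changes only the common factor. We obtain a circuit of polynomial size with three kinds of gates:
\[
x=1,\qquad x=\textstyle\sum_jw_jx_j,\qquad x=(x')^2/8,
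\]
where $w_j\ge0$ and $\sum_jw_j\le1/2$. All its values lie in $[0,1]$. It has two outputs $x^+\ne x^-$, and $x^+>x^-$ exactly when $X>0$.

\emph{Step 4: The co-design instance.} There is one cell for each gate, a root $\star$, an idle cell $o$, and two cells $b_0,b_1$. Let $\Omega=\{0,1\}$, $c_p(p)=p$ and $\bar\eta=1/2$. Put $\theta=1/2$, except that
\[
\theta(b_a,p)=\tfrac12+\tfrac14\big(1-(1+a)p\big).
\]
Every action leads to $\star$ with probability $1/4$. The other transitions and costs are listed below. Unassigned probability goes to $o$, unassigned costs are zero, and cells have one action unless stated otherwise.
\begin{itemize}
\item A constant gate has cost $-1$.
\item A linear gate moves to its $j$th input with probability $w_j$.
\item A squaring gate has actions $a\in\{0,1\}$, of cost $a-1$. It moves to $b_a$ with probability $1/4$. With probability $1/2$, it stays in place if $a=0$ and moves to its input if $a=1$.
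\item The root has two actions, which lead with probability $1/2$ to the outputs $x^+$ and $x^-$, respectively.
\end{itemize}
Both standing assumptions hold. Let $h$ be minus the gate value on gates, and zero on $o,b_0,b_1$. Put $h(\star)=-\frac12\max(x^+,x^-)$ and $g=h(\star)/4$. We claim that $(g,h)$ solves the certified menu.

Outside squaring gates, low power is certified and the claim is immediate. At a squaring gate, let $t$ and $r$ be the probabilities of action $1$ and power $1$. The certificate is $(1+t)r\ge1$, so the least cost is $t-1+1/(1+t)=t^2/(1+t)$. The required equation is
\[
\min_{0\le t\le1}\Big[\frac{t^2}{1+t}+\frac{1+t}2x-\frac t2x'\Big]=0 .
\]
With $z=t/(1+t)\in[0,1/2]$ and $x=(x')^2/8$, the bracket equals $(1+t)(z-x'/4)^2$. Its minimum is zero, which proves the claim.

The root has stationary probability $1/4$ under every policy. By \eqref{eq:gap}, every optimal policy uses there only the action leading to the larger output. Its support decides whether $X>0$.

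\emph{Step 5: Sums of square roots.} Write $n_i=4^{e_i}\kappa_i$, with $e_i$ an integer and $\kappa_i\in[1/4,1]$. In Step 4, replace the gates by one cell for each $i$. In that cell, action $a\in\{0,1\}$ costs $\kappa_ia$ and leads to $b_a$ with probability $1/4$. The solution then has
\[
h(i)=\min_{0\le t\le1}\big[\kappa_it+1/(1+t)\big]=2\sqrt{\kappa_i}-\kappa_i .
\]
Give the root one action, which leads to cell $i$ with probability $2^{e_i}/(2\sum_j2^{e_j})$. Then $J_I^*=h(\star)/4$ is an increasing affine function of $\sum_i\sqrt{n_i}$, with known rational coefficients.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:er}]
Membership in $\ER$ was shown in Section \ref{sec:assume}. Given a rational polynomial $F(y_1,\dots,y_n)$ of degree at most four, we construct in polynomial time an instance with
\begin{equation}\label{eq:red}
4n_cJ_I^*=\min_{y\in[0,1]^n}F(y)-F(0).
\end{equation}
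Here $n_c$ is the total number of cells in the chains defined next.

\emph{Step 1: Motion.} There are cells $o,b_0,b_1,v_1,\dots,v_n$, each with one action, and a collection of chains. A chain represents a signed monomial $\pm c\,y_{i_1}\cdots y_{i_\ell}$, where $c>0$ and the sign is positive if $\ell=1$. It has cells $1,\dots,\ell$, and cell $j$ has label $i_j$ and actions $0,1$. Write $i(s)$ for the label of a chain cell $s$.

For $j<\ell$, the successor of cell $j$ is $j+1$ under action $1$ and $o$ under action $0$. In the first cell of a negative chain, these two successors are exchanged. The successor of cell $\ell$ is always $o$.

From every cell, the vehicle moves with probability $1/4$ to a uniformly random chain cell. From a chain cell $s$ under action $a$, it otherwise moves to the successor, to $v_{i(s)}$ or to $b_a$, each with probability $1/4$. From any other cell it otherwise moves to $o$. Assumption \ref{as:uni} holds because every cell can lead to every chain cell.

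Let $t_s$ be the probability of action $1$ in $s$. Along a chain, put $\tilde t_j=t_j$, except that $\tilde t_1=1-t_1$ in a negative chain. The scaled stationary probabilities $m_s=4n_c\pi(s)$ satisfy
\[
m_1=1,\qquad m_{j+1}=1+m_j\tilde t_j/4 .
\]

\emph{Step 2: Vehicle costs.} A reward means a negative cost. Give reward $4^{\ell-1}c$ to action $1$ in cell $\ell$. In a negative chain, also give reward $c$ to action $1$ in cell $1$. The chain's average reward, multiplied by $4n_c$, is
\[
c\Big[\tilde t_1t_2\cdots t_\ell+\sum_{j=2}^\ell4^{j-1}t_j\cdots t_\ell\Big],
\]
plus $ct_1$ for a negative chain. In both cases this is nondecreasing in every variable on the unit cube. Under the substitution $t_j=y_{i_j}$, it becomes the signed monomial plus terms of lower degree, with no constant term.

Let $G(t)$ be the sum of these expressions over all chains, and let $G[y]$ be its value at $t_s=y_{i(s)}$. Start with no chains. For $\ell=4,3,2$ in turn, add one chain for each monomial of degree $\ell$ in the current $-F(y)-G[y]$. What remains is $-F(0)+\sum_il_iy_i$. Put $C=1+\max_i|l_i|$, and add a one-cell chain for $(C+l_i)y_i$ for each $i$. Then
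\begin{equation}\label{eq:G}
C\textstyle\sum_iy_i-G[y]=F(y)-F(0).
\end{equation}

\emph{Step 3: The channel.} Let $\bar\eta=1/2$. Put $\theta=1/2$, except that
\[
\theta(b_a,p)=\frac12+\frac a{4n},\qquad\theta(v_i,p)=\frac12-\frac{\varphi_i(p)}{4n}.
\]
The functions $\varphi_i$, chosen below, are nondecreasing with $|\varphi_i|\le n$, and are positive at the top power. So Assumption \ref{as:feas} holds. The certificate is automatic outside the chains. At a chain cell $s_k=s$ with label $i$, it reads
\begin{equation}\label{eq:cap}
t_s\le\mathbb E\big[\varphi_i(p_{k+1})\mid s_0,\dots,s_k,\ s_{k+1}=v_i\big].
\end{equation}
Because $1\notin I$, the power distribution on the right does not depend on $s_k$. For $k\ge1$, every history $s_0,\dots,s_{k-1}$ can be followed by every chain cell. In a certified policy, the right side of \eqref{eq:cap} is therefore at least
\[
y_i:=\max\{t_s:i(s)=i\}.
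\]

\emph{Step 4: Power costs when $0\notin I$.} Take $\Omega=\{0,\dots,n\}$ and
\[
\varphi_i(p)=n\mathbf 1_{\{p\ge i\}}-(n-i),\qquad c_p(p)=\frac C{4n_c}\sum_i\varphi_i(p).
\]
The power distribution does not depend on $s_{k+1}$ either, so it satisfies $\mathbb E\varphi_i\ge y_i$ for all $i$ at once. Since $G$ is nondecreasing, \eqref{eq:G} gives
\[
4n_cJ\ge C\textstyle\sum_iy_i-G(t)\ge F(y)-F(0).
\]
Conversely, given $y\in[0,1]^n$, take $t_s=y_{i(s)}$ and the constant power rule with $\mathbb P\{p\ge i\}=(y_i+n-i)/n$. These numbers lie in $[0,1]$ and are nonincreasing in $i$, so they define a distribution. This policy is certified and gives equality. Hence \eqref{eq:red} holds.

\emph{Step 5: Power costs when $0\in I$.} Take $\Omega=\{0,1\}$, $\varphi_i(p)=p$ and $c_p(p)=4Cp$. Let $S'$ be the set of cells in chains of length at least two, and give an additional reward $C$ to action $1$ in every cell of $S'$.

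We have $\pi(v_i)=\frac14\sum_{i(s)=i}\pi(s)$, and power $1$ is used in $v_i$ with probability at least $y_i$. Each label has exactly one one-cell chain, in which $m_s=1$. Hence
\begin{align*}
4n_cJ&\ge C\sum_iy_i-G(t)+C\sum_{s\in S'}m_s\,(y_{i(s)}-t_s)\\
&\ge F(y)-F(0).
\end{align*}
Conversely, given $y$, take $t_s=y_{i(s)}$, and use power $1$ with probability $y_i$ in $v_i$ and never elsewhere. This policy is certified and gives equality, so \eqref{eq:red} holds again.

\emph{Step 6: Hardness.} By (F4) and \eqref{eq:red}, the threshold problem is $\ER$-hard. For approximation, take a graph and let
\[
F(y)=-\sum_{\text{edges }ij}(y_i+y_j-2y_iy_j).
\]
This polynomial is affine in each variable, so its minimum on the cube is minus the size of a maximum cut. All costs in the resulting instance, and also $n_c$, are polynomially bounded. After shifting and scaling the costs into $[0,1]$, an inverse polynomial accuracy in $J_I^*$ still determines the maximum cut. The cost of a rational policy is computable in polynomial time, so an approximation algorithm polynomial in $L$ and $1/\epsilon$ would imply $\mathrm P=\mathrm{NP}$.
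\end{IEEEproof}

\end{document}
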